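\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Amortizing matrix inverse forms:\\ $n$ Metropolis decisions from $\sqrt n$ linear solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samplers for determinantal point processes and for fermionic systems take each step by comparing a random threshold with a bilinear form in the inverse of a large, changing matrix. Iterative implementations spend one linear solve, or one run of Gauss quadrature, on every step. We show that about $\sqrt n$ steps can share a solve. For well-conditioned chains that visit $n$ sites at random, $\tO(\sqrt n)$ solves reproduce every decision of an $n$-step sweep with high probability. For a sparse matrix, a sweep then takes $\tO(n^{3/2})$ operations instead of order $n^2$. More generally, $T$ steps take $\tO(1+\rho T)$ solves, where $\rho$ measures a typical entry of the inverse. This holds without symmetry, decay or conditioning assumptions. We prove a matching lower bound on matrix--vector products for every $\rho$ between $n^{-1/2}$ and $1$. We also show that methods which never err need $\Omega(n)$ products per sweep.
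\end{abstract}

\section{Introduction}
When a probability distribution is weighted by a determinant, the acceptance ratio of a local move is a function of a few \emph{bilinear inverse forms} (BIFs) $u^\top A^{-1}v$. Evaluating them dominates the cost of simulation. One may store $A^{-1}$ and update it, which takes quadratic memory. Or one may run a Krylov method at each step, which takes at least one pass over $A$.

Li, Sra and Jegelka~\cite{lsj} made the second option efficient. A Metropolis step only asks on which side of a random threshold a BIF lies. Their \emph{retrospective} framework tightens Gauss--Radau bounds until that question is settled, and so produces the same trajectory as exact evaluation. Each step still has its own Lanczos run, however. A sweep of $n$ steps takes order $n^2$ operations even when $A$ is sparse and its condition number is constant.

This paper determines how much of that work can be shared between steps. There are two obstacles. First, estimating all diagonal entries of $A^{-1}$ from $m$ random solves leaves errors of order $m^{-1/2}$, while the closest of $n$ thresholds lies at distance about $1/n$. Second, the matrix changes after every accepted move. Despite both, the number of solves needed per sweep turns out to be $\sqrt n$, up to logarithmic factors.

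\textbf{Contributions.}
\begin{itemize}
\item[--] We reproduce $T$ decisions of a BIF-driven chain with $O((1+\rho T)\log^3(T/\delta))$ solves in expectation and failure probability $\delta$ (Theorem~\ref{thm:upper}). The interaction strength $\rho$ never exceeds $1$, and it is $O(n^{-1/2})$ for single-site chains with bounded inverse. The algorithm does not need to know $\rho$.
\item[--] We show that $\Omega(\rho n)$ matrix--vector products per sweep are necessary, over the whole range $n^{-1/2}\le\rho\le1$ (Theorem~\ref{thm:lower}). In particular, the exponent $1/2$ is optimal for the sampler studied in~\cite{lsj}. Methods that never err, such as those using only quadrature bounds, need $\Omega(n)$ products (Theorem~\ref{thm:zero}).
\item[--] We apply the method to determinant-weighted spin systems, to ($k$-)determinantal point processes and their powers, and to double greedy on randomly perturbed inputs (Corollaries~\ref{cor:spin}--\ref{cor:dg}).
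\end{itemize}
For a well-conditioned kernel with $O(n)$ nonzeros, a step costs $\tO(\sqrt n)$ amortized operations. This is less than the cost of reading one vector.

\paragraph{Related Work.}
The closest work is~\cite{lsj}, which rests on the quadrature theory in~\cite{gm}. Ahuja et al.~\cite{ahuja} also use an iterative solve for each determinant ratio and report roughly $O(n^2)$ work per sweep. Delayed updates~\cite{sunxu} reorganize the maintenance of a dense inverse. General dynamic inverse structures take $O(n^{1.407})$ time per entry update~\cite{bns}. When the inverse decays along a known geometry, truncation and probing~\cite{ts} give cheap estimates, but we assume no geometry. Hybrid Monte Carlo~\cite{hmc}, the multiboson method~\cite{luscher} and samplers such as~\cite{alv} gain speed by replacing the chain, and our lower bounds do not concern them. To our knowledge, no earlier method reproduces a sweep on a general well-conditioned matrix with $o(n)$ solves.

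Several of our ingredients are known. The probe is the diagonal estimator of Bekas, Kokiopoulou and Saad~\cite{bks}. Discarding comparisons as they are settled is successive elimination~\cite{emm}. Confidence intervals were used for individual Metropolis decisions in~\cite{bdh,kcw}. Guessing future decisions from the present state appears in parallel simulation~\cite{brockwell,gz}, and square-root savings in parallel rounds are obtained in~\cite{abtv,gz}. Those methods reduce the number of rounds but not the number of evaluations. Conditioning a random matrix on past queries is a standard route to lower bounds~\cite{bhsw}, and the complexity of a single solve is treated in~\cite{dem}. Our main new observation is that eliminating settled comparisons removes noise as fast as the remaining comparisons become harder.

\section{Motivating Applications}
\textbf{Determinantal point processes.}
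Let $L$ be an $n\times n$ positive definite kernel, let $\beta\ge1$, and let $\pi(Y)\propto\det(L_Y)^\beta$ for $Y\subseteq[n]$. The case $\beta=1$ is a determinantal point process (DPP)~\cite{kt}. The \emph{Metropolis chain} picks $i\in[n]$ uniformly and moves from $Y$ to $Y'=Y\triangle\{i\}$ with probability
\begin{equation}\label{eq:metro}
\min\{1,(\det L_{Y'}/\det L_Y)^\beta\}.
\end{equation}
For $i\notin Y$ the determinant ratio is $L_{ii}-L_{iY}L_Y^{-1}L_{Yi}$. The $k$-DPP conditions on $|Y|=k$, and its chain swaps a uniform member of $Y$ with a uniform nonmember. For large $\beta$ sampling is NP-hard~\cite{ohsaka}, so no general direct sampler can be expected.

\textbf{Fermionic Monte Carlo.}
Integrating out the fermions of a lattice model leaves classical variables weighted by determinants of nonsymmetric matrices~\cite{bss}. A basic form is
\begin{equation}\label{eq:spin}
\pi(x)\propto\nu(x)\,|\det(A+\diag(x))|^\beta,\qquad x\in\{0,1\}^n,
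\end{equation}
where $\nu$ is a product measure. The attractive Hubbard model with discrete auxiliary fields~\cite{hirsch} can be written this way, with $\beta=2$ and $n$ the space--time volume.

\textbf{Submodular maximization.}
Double greedy~\cite{bfns}, applied to $\log\det L_S$, decides on each element by a coin whose bias depends on two BIFs.

\section{Background on Chains Driven by Inverse Forms}
We use exact real arithmetic. The spectral or Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The notation $\tO$ hides logarithmic factors in all parameters. Let $G=A^{-1}$, and let $A'$ result from adding $\Delta$ to the $J\times J$ block of $A$. Then $\det A'/\det A=\det(I+G_{JJ}\Delta)$. When this is nonzero, the Woodbury identity gives
\begin{equation}\label{eq:wood}
(A')^{-1}=G-G_{\cdot J}\,\Delta(I+G_{JJ}\Delta)^{-1}\,G_{J\cdot}.
\end{equation}

\begin{definition}[BIF chain]\label{def:chain}
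Each state $x$ has an invertible matrix $A(x)\in\R^{N\times N}$ with inverse $G(x)$. A state $x$ and a seed $\omega$ determine a \emph{move} $\mu(x,\omega)=(J,a,\Delta^0,\Delta^1)$. Here $J$ is a set of at most $r=O(1)$ indices, $a:\R^{J\times J}\to[0,1]$, and $\Delta^0,\Delta^1\in\R^{J\times J}$. Outcome $d\in\{0,1\}$ leads to a state $x^{\omega,d}$, whose matrix is obtained by adding $\Delta^d$ to the $J\times J$ block of $A(x)$.

The initial state $x_0$, the identically distributed seeds $\omega_t$ and the thresholds $p_t\sim\mathrm{Uniform}(0,1)$ are all independent. Step $t$ uses the move $\mu(x_{t-1},\omega_t)$ and sets
\[
d_t=\one[\,p_t<a(G(x_{t-1})_{JJ})\,],\qquad x_t=x_{t-1}^{\omega_t,d_t}.
\]
The chain is \emph{$\ell$-regular} if the following hold for all $x,\omega,\omega'$, where $g=G(x)_{JJ}$.
\begin{itemize}
\item[(R1)] The function $a$ is $\ell$-Lipschitz in the Frobenius norm.
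\item[(R2)] If outcome $d$ has probability $\theta>0$, then $\|\Delta^d(I+g\Delta^d)^{-1}\|\le\ell/\theta$.
\item[(R3)] If $\mu(x,\omega)$ and $\mu(x,\omega')$ have disjoint index sets, then $\mu(x^{\omega,d},\omega')=\mu(x,\omega')$.
\end{itemize}
\end{definition}

Condition (R2) says that an outcome which nearly makes the matrix singular is unlikely. Determinant weights provide this automatically in~\eqref{eq:spin}. Condition (R3) concerns only the rule used by a move. The BIFs passed to that rule may depend on the entire history.

Let $J,J'$ be the index sets of two independent moves from $x$. The \emph{interaction strength} $\rho$ over $T$ steps is given by
\begin{equation}\label{eq:rho}
\rho(x)^2=\E\min\bigl\{1,\ \one[J\cap J'\ne\emptyset]+\ell^2\|G(x)_{JJ'}\|_F^2\bigr\},
\qquad \rho^2=\max_{0\le t<T}\E\,\rho(x_t)^2 .
\end{equation}
If $J$ is a uniform singleton in $[n]$ and $\|G(x)\|\le\Lambda$ for all $x$, then $\rho^2\le(1+\ell^2\Lambda^2)/n$.

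A \emph{solve} of accuracy $\varepsilon$ takes a vector $z$ and returns $G(x)z$ or $G(x)^\top z$, as requested, with error at most $\varepsilon\|z\|$.

\section{Main Theoretical Results}
The task is to output $d_1,\dots,d_T$, given $x_0$, the seeds and the thresholds. Probabilities and expectations are over these data and the algorithm's own coins. The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Upper Bound}
\begin{theorem}[Amortized simulation]\label{thm:upper}
For every $\ell$-regular BIF chain, $T\ge1$ and $0<\delta<1/2$, Algorithm~\ref{alg:run} outputs all $T$ decisions correctly with probability at least $1-\delta$. Its expected number of solves is
\[
O\bigl((1+\rho T)\log^3(T/\delta)\bigr).
\]
Accuracy $(\delta/T)^{O(1)}/\ell$ suffices. Apart from the solves and the formation of their right-hand sides, it uses $O(T\log^3(T/\delta))$ arithmetic operations and evaluations of moves.
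\end{theorem}

The price of a step is thus about $\rho$ solves. Since $\rho\le1$, the count exceeds one solve per step by at most logarithmic factors. Since $\rho$ is a truncated average along the trajectory, rare ill-conditioned states have little effect on it.

\subsection{Lower Bounds}
An algorithm now accesses the kernel only through products $v\mapsto Lv$. It may choose them adaptively, and it may use unlimited computation between them. Let $n=2m$ and $1\le\beta\le n$. Put $\alpha=10^{-3}/\sqrt\beta$ and $\lambda=\frac43\,2^{-1/\beta}$, and define
\[
H(M)=\begin{pmatrix}I&M\\M^\top&I\end{pmatrix},\qquad
\cL_\beta=\bigl\{\lambda H(M):M\in\R^{m\times m},\ \|M-\tfrac12I\|\le3\alpha\bigr\}.
\]
These kernels have a known constant diagonal and condition number below $4$. Consider $T=n$ steps of the chain~\eqref{eq:metro}, started at $Y_0=\{m+1,\dots,2m\}$.

\begin{theorem}[Optimality]\label{thm:lower}
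There is an absolute constant $c>0$ such that the following hold uniformly in $1\le\beta\le n$.
\begin{itemize}
\item[(a)] Every $L\in\cL_\beta$ gives a $\beta$-regular chain with $\rho=O(\sqrt{\beta/n})$. Hence $\tO(\sqrt{\beta n})$ products suffice.
\item[(b)] For every randomized algorithm making at most $c\sqrt{\beta n}$ products, there is $L\in\cL_\beta$ on which all $n$ decisions are correct with probability at most $\frac12+o(1)$.
\end{itemize}
\end{theorem}

At $\beta=1$ this is the DPP sampler of~\cite{lsj}. Letting $\beta$ vary shows that the term $\rho T$ is needed at every scale of $\rho$. The failure probability is needed too.

\begin{theorem}[Methods that never err]\label{thm:zero}
Suppose an algorithm is correct for every $L\in\cL_1$, all sites and thresholds, and all outcomes of its coins. Then it makes $\Omega(n)$ products in expectation on some $L\in\cL_1$.
\end{theorem}

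\section{Algorithmic Results and Applications}\label{sec:alg}
Dividing $A$ and the updates by $\ell$, and rescaling the argument of $a$, reduces to $\ell=1$ without changing $\rho$. We use this normalization in the algorithms and in Appendix~\ref{app:upper}. Set
\[
K=\lceil\log_2(4T^2/\delta)\rceil,\qquad\tau=2^{-K},\qquad\eta=\tau/16 .
\]

A \emph{batch} $\cB$ is an interval of steps. Let $x$ be the state before the batch and let $G=G(x)$. For $j,l\in\cB$ write
\[
\mu(x,\omega_j)=(J_j,a_j,\Delta^0_j,\Delta^1_j),\qquad G_{jl}=G_{J_jJ_l},\qquad g_j=G_{jj}.
\]
The \emph{frozen decision} of step $j$ is $\one[p_j<a_j(g_j)]$, and its \emph{margin} is $m_j=|p_j-a_j(g_j)|$. Both ignore the earlier steps of the batch. The following primitive estimates all the blocks $g_j$ at once.

\begin{lemma}[Probing]\label{lem:probe}
Let the steps in $U\subseteq\cB$ have disjoint index sets, and let $1\le w_j\le2/\tau$. Put $s_j^2=\sum_{l\in U\setminus\{j\}}w_l\|G_{jl}\|_F^2$. There is a procedure $\textsc{Probe}(G,U,w)$, using $O(K)$ solves, whose output satisfies the following for all $j\in U$ with probability at least $1-\tau^2$.
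\begin{itemize}
\item[(i)] It returns $\hat s_j$ with $s_j\le\hat s_j\le2s_j+\eta$.
\item[(ii)] If $w\equiv1$, it also returns $\hat g_j$ with $\|\hat g_j-g_j\|_F\le\hat s_j$.
\end{itemize}
\end{lemma}

The noise comes only from the other members of $U$. To see why this helps, suppose that the off-diagonal entries have size $\rho$ and that $|\cB|=b$. About $sb$ steps have margin below $s$. The off-diagonal entries among these steps have Frobenius norm about $sb\rho$. When $b\rho$ is small, this noise is below $s$ at every scale $s$. Each call to \textsc{Probe} therefore halves the largest unresolved margin, at the same cost as the previous call.

Algorithm~\ref{alg:batch} finds the frozen decisions in this way. It then uses two more probes to certify that the moves within the batch cannot overturn them. Algorithm~\ref{alg:run} splits a batch whenever either stage fails.

\begin{algorithm}[ht]
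\caption{$\textsc{Run}(\cB)$, first called with $\cB=\{1,\dots,T\}$}\label{alg:run}
\begin{enumerate}
\item If $|\cB|=1$, estimate the block of that step with $r$ solves, decide the step, update the state and return.
\item Call $\textsc{BatchJudge}(\cB)$. If it returns decisions, apply them in order and return.
\item Otherwise split $\cB$ into two halves and call \textsc{Run} on each in turn.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{BatchJudge}(\cB)$}\label{alg:batch}
\begin{enumerate}
\item Fail if two of the sets $J_j$ intersect or if some $p_j\notin[\tau,1-\tau]$.
\item \emph{Sieve.} Set $U=\cB$ and repeat the following $K$ times.\\
Obtain $(\hat g,\hat s)$ from $\textsc{Probe}(G,U,1)$. Remove from $U$ each $j$ with $|p_j-a_j(\hat g_j)|>3\hat s_j$, recording
\[
\hat d_j=\one[p_j<a_j(\hat g_j)],\qquad \hat m_j=\tfrac23|p_j-a_j(\hat g_j)|.
\]
\item Fail if $U\neq\emptyset$.
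\item \emph{Certificate.} Set $w_j=1/p_j+1/(1-p_j)$. Let $\hat u_j$ and $\hat v_j$ be the radii returned by $\textsc{Probe}(G,\cB,w)$ and $\textsc{Probe}(G^\top,\cB,w)$, respectively. Return $(\hat d_j)_{j\in\cB}$ if
\[
\textstyle\sum_j w_j\hat u_j^2\le\frac14\qquad\text{and}\qquad\hat u_j^2+\hat v_j^2<\hat m_j\ \text{ for all }j\in\cB .
\]
Otherwise fail.
\end{enumerate}
\end{algorithm}

The applications below are proved in Appendix~\ref{app:apps}. Each count is an expectation, and all decisions are correct with probability at least $1-\delta$.

\subsection{Amortized Determinant Monte Carlo}
Let $\bar h$ be the largest factor by which one flip can increase $\nu$ in~\eqref{eq:spin}. Put $G(x)=(A+\diag(x))^{-1}$ and
\[
\chi=\max_{0\le t<T}\ \E\,\frac1n\sum_{i\ne j}G(x_t)_{ij}^2 .
\]
\begin{corollary}\label{cor:spin}
For $\beta\ge1$, the random-site Metropolis and Gibbs chains for~\eqref{eq:spin} are $\ell$-regular with $\ell=\beta\bar h^{1/\beta}$. Thus $T$ steps take $\tO\bigl(1+T\sqrt{(1+\ell^2\chi)/n}\bigr)$ solves.
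\end{corollary}
Here $A$ is an arbitrary real matrix, and some configurations may be singular. Only the average squared off-diagonal row norm $\chi$ of the inverse enters the bound.

\subsection{Amortized Markov Chain ($k$-)DPP}
As in~\cite{lsj}, assume that positive lower and upper bounds on the spectrum of $L$ are known. Let $\kappa$ be their ratio, and put $\Lambda=\|2I+L+L^{-1}\|$.
\begin{corollary}\label{cor:dpp}
For the chain~\eqref{eq:metro}, $T$ steps take
\begin{itemize}
\item[(a)] $\tO(1+\beta\Lambda T/\sqrt n)$ solves from any initial set;
\item[(b)] $\tO(1+\beta\sqrt\Lambda\,T/\sqrt n)$ solves at stationarity.
\end{itemize}
For the $k$-DPP chain, $T$ steps take $\tO\bigl(1+\kappa T/\sqrt{\min\{k,n-k\}}\bigr)$ solves. In all cases a solve takes $\tO(\sqrt\kappa)$ products with $L$.
\end{corollary}
For bounded $\beta$ and $\Lambda$, a sweep of~\eqref{eq:metro} therefore costs $\tO(\sqrt n\,\nnz(L))$ operations, whatever the sparsity pattern.

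\subsection{Amortized Double Greedy Algorithm}
The double greedy rule is discontinuous where both marginal gains vanish, so (R1) can fail. A small random perturbation of the item qualities restores it.
\begin{corollary}\label{cor:dg}
Let $0<\zeta\le1$, and let $b_1,\dots,b_n$ be independent and uniform on $[-\zeta/2,\zeta/2]$. A complete run of double greedy on $\log\det L_S+\sum_{i\in S}b_i$, in uniformly random order, can be reproduced with $\tO(\Lambda^2\sqrt n/\zeta)$ solves.
\end{corollary}

\subsection{Numerical details}
The solver is a black box, so any preconditioner may be used. No dense inverse is stored. The analysis includes the error of the solves but not floating-point rounding elsewhere. The constants have not been optimized, and we report no experiments.

\section{Conclusion}
Retrospective quadrature adapts the accuracy of one BIF to one decision. Treating many decisions together saves a further factor of about $\sqrt n$ for well-conditioned chains. In the matrix--vector model, the cost of reproducing a DPP sweep is now known up to logarithms: it is $n$ if errors are forbidden and $\sqrt n$ if they may occur with small probability. Two questions remain open here. One is the cost under an adversarial order of sites. The other is whether matching only the law of the trajectory, and not its decisions for given thresholds, is cheaper.

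\appendix
\section{Proof of the Upper Bound}\label{app:upper}

\subsection{Probing}
\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Let $E_l$ be the $N\times r$ matrix whose columns are the coordinate vectors of $J_l$. If $|J_l|<r$, pad it and the corresponding blocks with zeros. One sample draws independent uniform signs $\xi_l$, forms $Z=\sum_{l\in U}\xi_l\sqrt{w_l}E_l$, and computes $GZ$ with $r$ solves. Assume first that the solves are exact. For every $j\in U$ we obtain
\[
S_j=\xi_jE_j^\top GZ=\sqrt{w_j}\,g_j+\sum_{l\in U\setminus\{j\}}\xi_j\xi_l\sqrt{w_l}\,G_{jl}.
\]
For fixed $j$, the products $\xi_j\xi_l$ are independent uniform signs.

For vectors $y_i$ and independent uniform signs $\sigma_i$, the variable $\|\sum_i\sigma_iy_i\|^2$ has mean $V=\sum_i\|y_i\|^2$ and variance $4\sum_{i<k}\langle y_i,y_k\rangle^2\le2V^2$. So for two independent samples, $\|S_j-S_j'\|_F^2$ has mean $2s_j^2$ and variance at most $8s_j^4$. By Chebyshev's inequality, its average over $32$ independent pairs lies in $[s_j^2,3s_j^2]$ with probability at least $3/4$. Let $\tilde s_j$ be the median of the square roots of $O(K)$ such averages.

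If $w\equiv1$, each entry of $S_j$ is an unbiased estimate of the corresponding entry of $g_j$, and the variances of the entries sum to $s_j^2$. The average of four samples of an entry is within one single-sample standard deviation of its mean with probability at least $3/4$. Let $\hat g_j$ be the entrywise median of $O(K)$ such averages.

Apply Hoeffding's inequality and a union bound over at most $T(r^2+1)$ medians. With probability at least $1-\tau^2$, all $j$ satisfy $s_j\le\tilde s_j\le2s_j$ and, when $w\equiv1$, also $\|\hat g_j-g_j\|_F\le s_j$.

Now allow inexact solves. The columns of $Z$ have norm at most $\sqrt{2T/\tau}$. Choose $\varepsilon$ with $\varepsilon\sqrt{2T/\tau}=\eta/(8r)$. Every entry of every sample then changes by at most $\eta/(8r)$. Hence $\tilde s_j$ changes by at most $\eta/4$, and $\hat g_j$ changes by at most $\eta/8$ in Frobenius norm. Returning $\hat s_j=\tilde s_j+\eta/2$ gives (i) and (ii).
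\end{proof}

Call a probe \emph{valid} if its output satisfies Lemma~\ref{lem:probe}.

\subsection{Correctness of the certificate}
\begin{lemma}\label{lem:sound}
Suppose all probes in a call to \textsc{BatchJudge} are valid. Then each recorded $\hat d_j$ is the frozen decision, and $m_j/2\le\hat m_j\le m_j$. If the call returns decisions, they are those of the exact chain started from $x$.
\end{lemma}
\begin{proof}
When $j$ is removed, (R1) gives
\[
|a_j(\hat g_j)-a_j(g_j)|\le\hat s_j<\tfrac13|p_j-a_j(\hat g_j)|.
\]
Thus $a_j(g_j)$ and $a_j(\hat g_j)$ lie on the same side of $p_j$, and $\hat m_j\le m_j\le2\hat m_j$.

For the last claim define
\[
u_j^2=\sum_{l\in\cB\setminus\{j\}}w_l\|G_{jl}\|_F^2,\qquad v_j^2=\sum_{l\in\cB\setminus\{j\}}w_l\|G_{lj}\|_F^2 .
\]
A successful certificate implies
\begin{equation}\label{eq:cert}
\textstyle\sum_jw_ju_j^2\le\frac14,\qquad u_j^2+v_j^2<m_j\quad(j\in\cB).
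\end{equation}
We argue by induction on $j$. Suppose the exact chain makes the frozen decisions at all steps $l<j$ of the batch. The index sets are disjoint, so repeated use of (R3) shows that its moves up to and including step $j$ are the moves $\mu(x,\omega_l)$.

Let $J$ be the union of the sets $J_l$ with $l<j$, and let $\Delta$ be block diagonal with blocks $\Delta_l^{\hat d_l}$. Split $G_{JJ}=G_{\rm d}+G_{\rm o}$ into its block diagonal part and the remainder. Put $C=\Delta(I+G_{\rm d}\Delta)^{-1}$. From state $x$, the outcome $\hat d_l$ has probability at least $\min\{p_l,1-p_l\}$. By (R2), the $l$th block of $C$ exists and has norm at most $w_l$.

Let $D$ be the diagonal matrix equal to $\sqrt{w_l}$ on $J_l$. Then $C=D\tilde CD$ with $\|\tilde C\|\le1$. By~\eqref{eq:cert}, the matrix $\tilde G=DG_{\rm o}D$ satisfies $\|\tilde G\|\le\|\tilde G\|_F\le\frac12$. Since $I+G_{JJ}\Delta=(I+G_{\rm o}C)(I+G_{\rm d}\Delta)$, we get
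\[
\Delta(I+G_{JJ}\Delta)^{-1}=C(I+G_{\rm o}C)^{-1}=D\,\tilde C(I+\tilde G\tilde C)^{-1}D .
\]
The factor between the two copies of $D$ has norm at most $2$. By~\eqref{eq:wood}, the block $g_j'$ seen by the exact chain at step $j$ satisfies
\[
\|g'_j-g_j\|_F\le2\,\|G_{J_jJ}D\|_F\,\|DG_{JJ_j}\|_F\le2u_jv_j<m_j .
\]
By (R1), step $j$ also makes its frozen decision.
\end{proof}

\subsection{Probability that a batch fails}
For $0\le k\le K$, put
\[
\cB_k=\{j\in\cB:m_j\le2^{-k}\},\qquad F_k^2=\sum_{j,l\in\cB_k,\ j\ne l}\|G_{jl}\|_F^2 .
\]
Note that $\cB_0=\cB$. Call step $j$ \emph{ordinary} if $p_j\in[\tau,1-\tau]$ and $m_j>\tau$. Set $h_j=w_j+1/m_j$ for ordinary steps and $h_j=0$ for the others. Define
\[
\Phi=\sum_{j,l\in\cB,\ j\ne l}h_jh_l\|G_{jl}\|_F^2 .
\]
The batch is \emph{good} if
\begin{itemize}
\item[(G1)] its index sets are disjoint;
\item[(G2)] all its steps are ordinary;
\item[(G3)] $F_k\le2^{-k}/32$ for $0\le k<K$;
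\item[(G4)] $\Phi\le1/64$.
\end{itemize}
Otherwise it is \emph{bad}. These conditions depend on $x$ and on the seeds and thresholds of the batch, but not on the algorithm's coins.

\begin{lemma}\label{lem:complete}
If the batch is good and the probes are valid, then \textsc{BatchJudge} returns decisions.
\end{lemma}
\begin{proof}
The first test passes by (G1) and (G2). Let $U_k$ be the set $U$ after $k$ rounds. We claim that $U_k\subseteq\cB_k$, which is clear for $k=0$. If it holds for some $k<K$, then by (G3) the next probe has
\[
\hat s_j\le2F_k+\eta\le2^{-k}/8 .
\]
A step with $m_j>2^{-k-1}$ thus has $m_j>4\hat s_j$. Then $|p_j-a_j(\hat g_j)|>3\hat s_j$ and the step is removed, which proves the claim. By (G2) we have $\cB_K=\emptyset$, so the sieve ends with $U=\emptyset$.

The definition of $\Phi$ gives $\sum_jw_ju_j^2\le\Phi$ and $u_j^2+v_j^2\le m_j\Phi$. Also $\hat u_j^2\le8u_j^2+2\eta^2$, and likewise for $\hat v_j$. Therefore
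\[
\sum_jw_j\hat u_j^2\le8\Phi+\frac{4T\eta^2}{\tau}\le\frac14,
\qquad
\hat u_j^2+\hat v_j^2\le\frac{m_j}8+4\eta^2<\frac{m_j}2\le\hat m_j .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bad}
Given its initial state $x$, a batch of length $b$ is bad with probability at most $5000K^2b^2\rho(x)^2+4b\tau$.
\end{lemma}
\begin{proof}
Condition also on the seeds of the batch. The blocks $G_{jl}$, the numbers $a_j(g_j)$ and $F_0$ are then fixed, while the thresholds remain independent and uniform. Condition (G2) fails with probability at most $4b\tau$.

The events $j\in\cB_k$ are independent, and each has probability at most $2\cdot2^{-k}$. Hence $\E F_k^2\le4\cdot4^{-k}F_0^2$. By Markov's inequality and a union bound over $k$, (G3) fails with probability at most $4096KF_0^2$.

The variables $h_j$ are independent, and $\E h_j\le4\int_\tau^1ds/s\le3K$. Hence $\E\Phi\le9K^2F_0^2$, and (G4) fails with probability at most $576K^2F_0^2$.

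For $y_i\ge0$ we have $\min\{1,\sum_i y_i\}\le\sum_i\min\{1,y_i\}$. So the conditional probability that the batch is bad is at most
\[
4b\tau+5000K^2\sum_{j\ne l}\min\bigl\{1,\ \one[J_j\cap J_l\ne\emptyset]+\|G_{jl}\|_F^2\bigr\}.
\]
Averaging over the seeds and using~\eqref{eq:rho} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\mathcal E$ be the event that both of the following hold.
\begin{itemize}
\item[--] Every probe made before the first wrong decision, if there is one, is valid.
\item[--] At each step of the exact chain, the threshold is more than $\tau$ away from the acceptance probability.
\end{itemize}
There are at most $T(K+2)$ probes, so
\[
\Pr(\mathcal E^c)\le T(K+2)\tau^2+2T\tau\le\delta/T .
\]
On $\mathcal E$, single steps are decided correctly because $r\varepsilon\le\tau$. Batches are decided correctly by Lemma~\ref{lem:sound}. By induction the whole output is correct.

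Now consider all intervals of length at least $2$ in the full halving tree of $\{1,\dots,T\}$, whether or not the algorithm visits them. Classify each as good or bad using the state of the \emph{exact} chain before it. That state is independent of the seeds and thresholds inside the interval, so Lemma~\ref{lem:bad} applies. At depth $i$ there are at most $2^i$ such intervals, each of length at most $2T/2^i$. With $Q=150K\rho T$, the expected number of bad intervals is at most
\[
\sum_{i\ge0}\min\{2^i,\,Q^22^{-i}\}+4\tau T(1+\log_2T)\le4Q+1 .
\]
On $\mathcal E$, only bad intervals are split, by Lemma~\ref{lem:complete}. The number of visited intervals is then at most one plus twice the number of bad ones. Outside $\mathcal E$ it is at most $2T$, whatever the solver returns. Its expectation is therefore $O(1+K\rho T)$. Each visit uses $O(K^2)$ solves, which gives the stated count.

The remaining work for an interval of length $b$ is $O(bK^2)$. Summing over the tree gives $O(TK^3)$. \qed

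\section{Proofs for the Applications}\label{app:apps}
\begin{proof}[Proof of Corollary~\ref{cor:spin}]
The states are the configurations of positive weight, and the seed is a site $i$. Take $J=\{i\}$, $\Delta^0=0$ and $\Delta^1=\sigma:=1-2x_i$. Let $h\le\bar h$ be the factor by which the flip changes $\nu$, and put $y=h^{1/\beta}|1+\sigma g|$. The Metropolis rule is $a=\min\{1,y^\beta\}$ and the Gibbs rule is $a=y^\beta/(1+y^\beta)$.

Both rules are $\beta$-Lipschitz in $y$, which gives (R1). Both satisfy $a\le y$, so $1/|1+\sigma g|\le h^{1/\beta}/a$, which gives (R2). The move depends only on $i$ and $x_i$, which gives (R3). Finally, \eqref{eq:rho} yields $\rho^2\le(1+\ell^2\chi)/n$.
\end{proof}

For a kernel $L$, let $D_Y=\diag(\one_Y)$, and define $A(Y)=D_Y-(I+L)^{-1}$ and $G(Y)=A(Y)^{-1}$. Write $R_i(Y)=\det L_{Y\triangle\{i\}}/\det L_Y$.

\begin{lemma}\label{lem:dpp}
We have $|\det A(Y)|=\det L_Y/\det(I+L)$, and
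\[
\|G(Y)\|\le\Lambda,\qquad\|G(Y)e_i\|^2\le\Lambda R_i(Y).
\]
A solve with $A(Y)$ takes $O(\sqrt\kappa\log(\Lambda/\varepsilon))$ products with $L$.
\end{lemma}
\begin{proof}
The matrix $A(Y)(I+L)=D_YL-D_{Y^c}$ is block triangular, with determinant $(-1)^{|Y^c|}\det L_Y$. This proves the first claim. It also shows that $G(Y)z=(I+L)y$, where
\[
y_{Y^c}=-z_{Y^c},\qquad L_Yy_Y=z_Y+L_{YY^c}z_{Y^c}.
\]
The spectrum of $L_Y$ lies between the extreme eigenvalues of $L$. The cost of a solve follows from the conjugate gradient bound, which gives relative error at most $2\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^k$ in the energy norm after $k$ iterations~\cite{gm}.

For $i\notin Y$, the sign of the determinant gives $1+G(Y)_{ii}=-R_i(Y)$. By~\eqref{eq:wood},
\[
G(Y\cup\{i\})-G(Y)=G(Y)e_ie_i^\top G(Y)/R_i(Y)\succeq0 .
\]
Consequently $-(I+L)=G(\emptyset)\preceq G(Y)\preceq G([n])=I+L^{-1}$. This implies $\|G(Y)\|\le\Lambda$, and also $\|G(Y')-G(Y)\|\le\Lambda$ for all $Y,Y'$. For $Y'=Y\triangle\{i\}$, the last norm equals $\|G(Y)e_i\|^2/R_i(Y)$ by~\eqref{eq:wood}.
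\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dpp}]
By Lemma~\ref{lem:dpp}, the chain~\eqref{eq:metro} is covered by Corollary~\ref{cor:spin} with $\bar h=1$ and $\chi\le\Lambda^2$. This proves (a). At stationarity, $\E R_i(Y)^\beta=\sum_Y\pi(Y\triangle\{i\})=1$. Jensen's inequality gives $\E R_i(Y)\le1$, so $\chi\le\Lambda$. This proves (b).

The $k$-DPP chain is invariant under scaling $L$, so we may assume $\Lambda\le4\sqrt\kappa$. Store $[n]$ in an array whose first $k$ slots hold $Y$. A seed selects one of the first $k$ slots, holding $v$, and one of the others, holding $u$. Acceptance swaps their contents, so (R3) holds. Take
\[
J=\{u,v\},\qquad \Delta^0=0,\qquad \Delta^1=\diag(1,-1),\qquad a(g)=\min\{1,|\det(I+g\Delta^1)|\}.
\]
Clip the entries of the argument of $a$ to $[-\Lambda,\Lambda]$. This leaves the chain unchanged and makes $a$ Lipschitz with constant $O(\Lambda)$.

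If $g'$ is the $J\times J$ block of the inverse after the swap, then $\Delta^1(I+g\Delta^1)^{-1}=\Delta^1-\Delta^1g'\Delta^1$. This has norm at most $1+\Lambda$, so the chain is $\ell$-regular with $\ell=O(\Lambda)$.

Let $k'=\min\{k,n-k\}$. The probabilities $\Pr(i\in J)$ are at most $1/k'$ and sum to $2$. Hence $\rho^2\le2(1+\ell^2\Lambda^2)/k'=O(\kappa^2/k')$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dg}]
The state is a pair $X\subseteq Y$, initially $(\emptyset,[n])$, with matrix $A(X)\oplus A(Y)$. A seed is a uniform pair $(i,q)\in[n]\times(0,1)$. If $i\notin Y\setminus X$, the move does nothing and has $J=\emptyset$. After $T=\lceil n\ln(2n/\delta)\rceil$ steps, all elements have been processed except with probability $\delta/2$. The order of first visits is uniform.

For $i\in Y\setminus X$ take $J=\{i,n+i\}$. Put
\[
f^+=\log R_i(X)=\log|1+g_{11}|,\qquad f^-=\log R_i(Y)=\log|1-g_{22}|.
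\]
Double greedy adds $i$ to $X$ if $q[f^--b_i]_+\le(1-q)[f^++b_i]_+$, and otherwise removes $i$ from $Y$. Submodularity gives $f^++f^-\ge0$. So if one bracketed quantity is negative, the other is positive, and the positive parts can be dropped without changing the decision.

Write $b_i=\zeta(\frac12-p)$, where $p$ is the threshold at the first visit to $i$. Up to a null event, the rule becomes
\[
p<\tfrac12+\bigl((1-q)f^+-qf^-\bigr)/\zeta .
\]
Both determinant ratios are at least $1/\Lambda$. We may therefore clip the arguments of the logarithms from below at $1/\Lambda$, and clip the right side to $[0,1]$. Conditions (R1)--(R3) then hold with $\ell=\Lambda/\zeta$, and $\rho^2\le(1+2\ell^2\Lambda^2)/n$. Apply Theorem~\ref{thm:upper} with failure probability $\delta/2$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
Write $H^0=H(\frac12I)$ and $L^0=\lambda H^0$. If $\lambda H\in\cL_\beta$, then $\|H-H^0\|\le3\alpha$ and the spectrum of $H$ lies in $[0.497,1.503]$.

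\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Regularity follows from Corollary~\ref{cor:spin} and Lemma~\ref{lem:dpp}. Let $A^0(Y)$ and $G^0(Y)$ be the matrices of that lemma for $L^0$. We have $\Lambda=O(1)$ and $\|A(Y)-A^0(Y)\|\le\|L-L^0\|$, so $\|G(Y)-G^0(Y)\|=O(\alpha)$. The matrix $G^0(Y)$ is block diagonal with blocks $\{i,m+i\}$. Two uniform sites lie in the same block with probability $2/n$. Thus
\[
\rho(Y)^2\le\frac2n+\frac{\beta^2}{n^2}\|G(Y)-G^0(Y)\|_F^2=O\Bigl(\frac{1+\beta^2\alpha^2}n\Bigr)=O(\beta/n).
\]
Each solve takes logarithmically many products, so Theorem~\ref{thm:upper} gives the claim.
\end{proof}

\subsection{Fresh steps and exposed sites}
Call step $t$ \emph{fresh} if it picks a site $i\le m$ and neither $i$ nor $m+i$ has been picked before. Distinct fresh steps have distinct sites. The expected number of fresh steps is
\[
\tfrac m2\bigl(1-(1-1/m)^{2m}\bigr)\ge0.43m .
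\]
Changing one pick changes this number by at most $2$. By the bounded differences inequality, it is at least $0.4m$ with probability $1-o(1)$.

At a fresh step the current set $Y$ contains $m+i$ but not $i$. By the variational formula for a Schur complement, the acceptance probability is $\min\{1,\varphi(c_t)\}$, where
\begin{equation}\label{eq:var}
\varphi(c)=\tfrac12(4c/3)^\beta,\qquad c_t=\min\{z^\top Hz:\ z_i=1,\ \operatorname{supp}z\subseteq Y\cup\{i\}\}.
\end{equation}
Let $z$ be the minimizer, and let $z^0=e_i-\frac12e_{m+i}$. We have $(Hz)_Y=0=(H^0z^0)_Y$, and $z-z^0$ is supported on $Y$. Hence $H_Y(z-z^0)_Y=-((H-H^0)z^0)_Y$, which gives
\begin{equation}\label{eq:z}
\|z-z^0\|\le7\alpha .
\end{equation}
Since $Hz$ is orthogonal to $z-z^0$, we also have $c_t=(z^0)^\top Hz^0-(z-z^0)^\top H(z-z^0)$. Therefore
\begin{equation}\label{eq:c}
|c_t-\tfrac34|\le|M_{ii}-\tfrac12|+74\alpha^2 .
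\end{equation}

A product of $L$ with $(u,v)\in\R^m\times\R^m$ reveals exactly $Mv$ and $M^\top u$. After $q$ products, let $P_1$ and $P_2$ be the orthogonal projectors onto the complements of the spans of the queried $u$'s and $v$'s, respectively. Adding a matrix of the form $P_1DP_2$ to $M$ changes none of the answers.

Call $i\le m$ \emph{exposed} if $\|(I-P_1)e_i\|>0.01$ or $\|(I-P_2)e_i\|>0.01$. Both $I-P_1$ and $I-P_2$ have trace at most $q$, so at most $2\cdot10^4q$ sites are exposed.

\begin{lemma}\label{lem:shift}
Let $t$ be a fresh step whose site $i$ is not exposed. Let $D$ be diagonal with $\|D\|\le1$ and $D_{ii}=1$, and let $M'=M+sP_1DP_2$ with $s>0$. Suppose that $M$ and $M'$ both define kernels in $\cL_\beta$, and that their chains agree before step $t$. Then the value $c'_t$ of~\eqref{eq:var} for $M'$ satisfies $c'_t\le c_t-0.9s$.
\end{lemma}
\begin{proof}
Write the minimizer for $M$ as $z=(z^{(1)},z^{(2)})$, and put $y=P_1z^{(1)}$ and $y'=P_2z^{(2)}$. Since $i$ is not exposed, \eqref{eq:z} gives $\|y-e_i\|\le0.02$ and $\|y'+\frac12e_i\|\le0.02$. Hence
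\[
y^\top Dy'\le-\tfrac12+0.02\cdot0.52+0.02\le-0.45 .
\]
The vector $z$ is also feasible for $M'$, so $c_t'\le z^\top H(M')z=c_t+2s\,y^\top Dy'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}
Let $M=\frac12I+\alpha W/\sqrt m$, where $W$ has independent standard Gaussian entries. With probability $1-o(1)$ we have $\|W\|\le3\sqrt m$, and then $L=\lambda H(M)\in\cL_\beta$. Fix an algorithm making $q\le c\sqrt{\beta n}$ products. We construct a second kernel with the same distribution and the same answers, but with different decisions.

\emph{Many decisions are close.} Call a fresh step at site $i$ \emph{eligible} if $|W_{ii}|\le1$. The picked sites are independent of $W$, and $\Pr(|W_{ii}|\le1)>0.68$. So there are at least $m/4$ eligible steps with probability $1-o(1)$.

At an eligible step, \eqref{eq:c} and $\beta\le2m$ give $|c_t-\frac34|\le0.002/\beta$. Hence $\varphi(c_t)\in[0.49,0.51]$. Put
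\[
\gamma=\frac{\beta\alpha}{3\sqrt m}=\frac{10^{-3}}{3}\sqrt{\beta/m}\le10^{-3}.
\]
Call an eligible step \emph{critical} if $\varphi(c_t)-\gamma<p_t<\varphi(c_t)$. Given $W$, the picked sites and the earlier thresholds, an eligible step is critical with probability exactly $\gamma$. Since $\gamma m\to\infty$, there are at least $\gamma m/5$ critical steps with probability $1-o(1)$.

Choose $c$ small enough that $2\cdot10^4q\le\gamma m/10$. Then at least $\gamma m/10=\Omega(\sqrt m)$ critical steps have unexposed sites.

\emph{A second kernel.} Let the \emph{transcript} consist of the picked sites, the thresholds, the algorithm's coins and all the answers. Each answer is a linear measurement of $W$, chosen as a function of the preceding transcript. Conditioning a standard Gaussian vector on such a measurement leaves its orthogonal component standard Gaussian. By induction on the queries, we may therefore realize the joint law as
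\[
W=W_*+P_1\widetilde WP_2 .
\]
Here $W_*,P_1,P_2$ are functions of the transcript, and $\widetilde W$ is a standard Gaussian matrix independent of it.

Apply to each diagonal entry of $\widetilde W$, independently, one Metropolis step for the standard Gaussian law, with proposed increments $\pm1$ of equal probability. The result is $\widetilde W+D$, where $D$ is diagonal with entries in $\{-1,0,1\}$. It is again a standard Gaussian matrix independent of the transcript. Put $W'=W+P_1DP_2$, and let $L'$ be the corresponding kernel. Then $(L,\text{transcript})$ and $(L',\text{transcript})$ have the same law.

With probability $1-o(1)$, all $|\widetilde W_{ii}|$ are at most $2\sqrt{\ln m}$. Given such a $\widetilde W$ and the transcript, the events $D_{ii}=1$ are independent, each with probability
\[
\tfrac12\min\{1,e^{-\widetilde W_{ii}-1/2}\}\ge\tfrac12e^{-2\sqrt{\ln m}-1/2}=m^{-o(1)}.
\]
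This conditioning also fixes the critical steps for $L$ and the exposed sites. So with probability $1-o(1)$, both kernels lie in $\cL_\beta$ and some critical step $t$ has an unexposed site $i$ with $D_{ii}=1$.

\emph{The decisions differ.} Suppose that the two chains agree before this step. Apply Lemma~\ref{lem:shift} with $s=\alpha/\sqrt m$. Since $c_t\le0.9$ and $\beta s=3\gamma$, we get
\[
\varphi(c_t')\le\varphi(c_t)(1-s)^\beta\le\varphi(c_t)e^{-3\gamma}\le\varphi(c_t)-\gamma<p_t .
\]
The chain for $L$ accepts at step $t$, and the chain for $L'$ rejects. Thus the two decision sequences differ with probability $1-o(1)$.

The output is a function of the transcript. The events that it is correct for $L$ and for $L'$ therefore have equal probability, and their intersection has probability $o(1)$. Each has probability at most $\frac12+o(1)$. Averaging over $L$, conditioned on $L\in\cL_\beta$, gives the required kernel. \qed

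\subsection{Proof of Theorem~\ref{thm:zero}}
Take $\beta=1$, so that $\alpha=10^{-3}$, and run the algorithm on $L^0$. Every fresh step has $c_t=\frac34$ and acceptance probability $\frac12$.

Suppose that a fresh step with $\frac12-\alpha<p_t<\frac12$ has an unexposed site when the algorithm stops. The matrix $M'=\frac12I+3\alpha P_1P_2$ defines a kernel in $\cL_1$ that gives the same answers, and hence the same output. If the two chains agree before step $t$, then Lemma~\ref{lem:shift} with $D=I$ gives
\[
\varphi(c'_t)\le\tfrac23\bigl(\tfrac34-2.7\alpha\bigr)<p_t .
\]
So the decision sequences differ, and the algorithm errs on one of the two kernels. This is a contradiction.

The sites of all such steps must therefore be exposed. Their expected number is at least $0.43\alpha m$. Hence $2\cdot10^4\,\E q\ge0.43\alpha m$, which gives $\E q=\Omega(n)$. \qed

\end{document}
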